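# The Price of Equal Weights in Approximating Smooth Convex Bodies by Half-Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set can be approximated by the points that lie in at least $k$ of $T$ half-spaces, or by thresholding a weighted count of half-spaces. We compare the two methods in fixed dimension $d$, requiring every misclassified point to lie within $\varepsilon$ of the boundary. With weights, $O(1/\varepsilon)$ half-spaces suffice for every convex body with $C^{d+2}$ boundary. Without weights this fails for $d\ge15$, even for $C^\infty$ boundaries. For $d\ge 15$ and integer smoothness $s>d/2+1$, the best exponent of $1/\varepsilon$ valid without weights for all $C^s$ convex bodies is $1+(d-O(\sqrt d))/(2s)$. For $s=d+2$ this tends to $3/2$ as $d$ grows. The lower bounds hold along a sequence of accuracies. They rest on an inequality for perceptron networks with integer output weights.

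## 1. INTRODUCTION

A convex body in $\mathbb R^d$ can be approximated to accuracy $\varepsilon$ by a polytope with $O(\varepsilon^{-(d-1)/2})$ faces (Dudley [6]), and this order is needed for a ball. Cheang and Barron [5] showed that far fewer half-spaces suffice if they are allowed to vote. They considered the sets

$$\mathcal N=\Big\{x:\sum_{i=1}^T 1_{H_i}(x)\ge k\Big\}\quad\text{and}\quad \mathcal N=\Big\{x:\sum_{i=1}^T c_i1_{H_i}(x)\ge k\Big\},\tag{1}$$

which we call *plain* and *weighted* votes. Here the half-spaces may be open or closed, and may be repeated. For the ball, Cheang and Barron obtained $T=O(d^2/\varepsilon^2)$ in both forms. Artstein-Avidan, Friedland, and Milman [2] obtained plain votes with $T=O(d\varepsilon^{-2}\log(1/\varepsilon))$.

Section 6 of [5] suggests an extension to other smooth convex bodies. We ask how far the exponent $2$ can be lowered for such bodies. The answer depends on which form of (1) is used.

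Say that $\mathcal N$ approximates $D$ with *accuracy* $\varepsilon$ if $\mathcal N\triangle D$ lies within distance $\varepsilon$ of $\partial D$. This is the two-sided inclusion used in the proof of [5, Theorem 1]. It is stronger than a Hausdorff bound, which would permit holes deep inside $D$. Let $U(D,\varepsilon)$ and $W(D,\varepsilon)$ be the least $T$ giving accuracy $\varepsilon$ with a plain and a weighted vote, respectively.

For a convex body with $C^s$ boundary, $s$ an integer, we show that

$$W(D,\varepsilon)\le C/\varepsilon\quad(s\ge d+2),\qquad U(D,\varepsilon)\le C\varepsilon^{-1-d/(2s)}\sqrt{\log(1/\varepsilon)}\quad(s>d/2+1).$$

Our main result is that the extra power in the second bound is nearly all necessary. Put

$$\Gamma_d=\max_{q=2,3,\dots}\Big(1-\frac1q\Big)(d-2q-10).\tag{2}$$

For $d\ge15$ this is positive, and the choice $q=\lceil\sqrt{d/2}\,\rceil$ gives $\Gamma_d\ge d-2\sqrt{2d}-10$. For $d\ge15$ and $s>d/2+1$ we construct a $C^s$ convex body with

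$$U(D,\varepsilon)\ge \varepsilon^{-1-\Gamma_d/(2s)+o(1)}$$

along a sequence $\varepsilon\to0$. It has the form

$$D=\{(y,w)\in\mathbb R^m\times\mathbb R^p:\ |y|^2+u(|w|^2)\le1\},\tag{3}$$

where $u$ is a convex function carrying small ripples. The ball is the case $u(t)=t$.

The best earlier upper bound that we know for general smooth bodies in high dimension is $W=O(\varepsilon^{-2d/(d+1)})$. It follows by thresholding the uniform approximations of Siegel [12] and of Mao, Siegel, and Xu [10]. Rates of essentially $1/T$ in $\mathscr L_2$ for very smooth functions are due to Siegel and Xu [13].

The usual lower bound methods do not reach beyond $1/\varepsilon$ when $s\ge d+2$. Counting arguments, as in Petersen and Voigtlaender [11], give the exponent $(d-1)/s<1$. For Boolean circuits, weighted and unweighted output gates were separated by Goldmann, Håstad, and Razborov [8]. Such arguments show that the total weight must be large relative to the margin, whereas here that ratio is only $O(1/\varepsilon)$.

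Our obstruction comes from integrality. The principle that point masses force large quadratic discrepancy is that of Beck (see [4]) and Alexander [1]. We need a local version for signed integer masses, which we prove in the appendices. Oscillating radial functions were used against shallow networks by Eldan and Shamir [7].

## 2. SOME BACKGROUND AND TWO UPPER BOUNDS

A *count* is a function $F=c_0+\sum_{i\ge1}c_i1_{H_i}$ with finitely many terms. Its *mass* is $\sum_{i\ge1}|c_i|$. It is an *integer count* if all the $c_i$ are integers. Since $-1_H=1_{H^c}-1$, the set $\{F\ge0\}$ of an integer count of mass $T$ is a plain vote of $T$ half-spaces. Constants $c,C>0$ may depend on the dimension and on other fixed data.

As in [5], we approximate a smooth function through its Fourier expansion (Barron [3]) and take a level set. In place of sampling we use rounding with a random dither, a standard device of quantization theory.

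**THEOREM 1.** *Let $D\subset\mathbb R^d$ be a convex body with $C^s$ boundary, $s$ an integer, and let $\varepsilon$ be small.*

(a) *If $s\ge d+2$, then $W(D,\varepsilon)\le C/\varepsilon$.*

(b) *If $s>d/2+1$, then $U(D,\varepsilon)\le C\varepsilon^{-1-d/(2s)}\sqrt{\log(1/\varepsilon)}$.*

*Proof.* Scale $D$ into the interior of a unit cube $Q_0$. Choose a periodic $C^s$ function $f$ such that, on $Q_0$, we have $D=\{f\ge0\}$ and $|f|\ge c\,\mathrm{dist}(\cdot,\partial D)$.

It suffices to approximate $f$ within $C\varepsilon$ on $Q_0$, by a count in case (a) and by a positive multiple of an integer count in case (b). The count can then be made negative off $Q_0$ by subtracting large multiples of $2d$ half-space indicators. Since the count takes both signs, this multiplies its mass by at most a constant.

Write $e(t)=e^{2\pi it}$. A de la Vallée Poussin mean $P=\sum p_ke(k\cdot x)$ of degree $O(\varepsilon^{-1/s})$ satisfies $|f-P|\le C\varepsilon$ and $\sum|p_k|^2|k|^{2s}\le C$. By Cauchy–Schwarz,

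$$\sum|k||p_k|\le C.\tag{4}$$

(a) Consider a block $2^j\le|k|<2^{j+1}$ that occurs in $P$. It contains $N\le C2^{jd}$ lattice points, and its coefficients have $\ell_2$ norm at most $C2^{-js}$. Set

$$n=2+\lfloor2^{-j(s-1/2)}/\varepsilon\rfloor,\qquad Z(v)=\frac{e(-\{v\}/n)}{\int_0^1e(-z/n)\,dz}-1,$$

where $\{v\}$ is the fractional part. Then $Z$ has mean zero, and $|Z|,|Z'|\le C/n$ apart from the jumps at the integers. For every $\xi$, the function $e(t)(1+Z(nt+\xi))$ is a step function with $n$ jumps per period, each of size $O(1/n)$.

Substitute these step functions for the exponentials in the block, with independent $\xi_k$ uniform on $\{0,1/N,\dots,1-1/N\}$. The error is $E(x,nx)$, where

$$E(x,z)=\sum_k p_k\,e(k\cdot x)\,Z(k\cdot z+\xi_k)$$

is periodic in both variables. Divide $[0,1]^{2d}$ into at most $2^{C(j+1)}$ pieces of diameter at most $2^{-j}/N$, on each of which all the numbers $\lfloor Nk\cdot z\rfloor$ are constant. The oscillation of $E$ on a piece and the expectation of $E$ are both $O(2^{-js}/n)$. Hoeffding's inequality at one point of each piece gives a choice of the $\xi_k$ with

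$$\sup|E|\le C2^{-js}\sqrt{j+1}/n\le C\varepsilon2^{-j/2}\sqrt{j+1}.$$

On $Q_0$ the block uses at most $C2^{j(d+1)}n\le C2^{-j/2}/\varepsilon$ half-spaces. Sum over $j$ and take real parts.

(b) Write $P$ as the sum of the $N=O(\varepsilon^{-d/s})$ functions $P_k=\mathrm{Re}\,p_ke(k\cdot x)$. Put $h=\varepsilon/\sqrt{N\log(1/\varepsilon)}$ and

$$F=\sum_k\lfloor P_k/h+\xi_k\rfloor,$$

with independent $\xi_k$ uniform on $[0,1]$. On $Q_0$ this is an integer count. Its expected mass is at most $C/h$, by (4).

Choose a net of $O((N/h)^d)$ points such that each $x\in Q_0$ has a net point $x'$ with $|P_k(x)-P_k(x')|\le h/N$ for all $k$. Then $F(x)$ lies between the two sums $\sum\lfloor P_k(x')/h\pm1/N+\xi_k\rfloor$, whose means are $P(x')/h\pm1$. The inequalities of Hoeffding and Markov give a realization of mass $O(1/h)$ with $|hF-P|\le C\varepsilon$ on $Q_0$. ∎

## 3. THE SIZE OF A COUNT NEAR A SPHERE

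A count that approximates a ball must be small near the sphere, in a strong average sense. Below, $\mathbb E$ denotes the average over a uniformly distributed unit vector $\omega\in\mathbb R^m$.

**LEMMA 1.** *Let $q\ge0$ be an integer and $m\ge2q+1$. Let $F$ be a count on $\mathbb R^m$ of mass at most $T$. Suppose that, almost everywhere, $|F|\le T$, $F\ge0$ on $\{|y|^2<R^2-\delta\}$, and $F\le0$ on $\{|y|^2>R^2\}$. Put*

$$M(\omega)=\operatorname{ess\,sup}\{|F(t\omega)|:\ t>0,\ R^2-\delta<t^2<R^2\}.$$

*Then $\mathbb E M^q\le C_{m,q}(T\delta/R^2)^q$.*

*Proof.* We use induction on $q$. The cases $q=0$ and $\delta\ge R^2/4$ are trivial, so assume $q\ge1$ and $\delta<R^2/4$. Combine terms with the same bounding hyperplane $H$, and let $c_H$ be the jump across $H$. Thus $\sum|c_H|\le T$.

For almost every $\omega$, the radial segment across the shell meets the hyperplanes one at a time. The successive values $v_0,\dots,v_l$ of $F$ on it satisfy $v_0\ge0\ge v_l$. Hence

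$$M(\omega)^q\le q\sum_j|v_j-v_{j-1}|\big(|v_j|^{q-1}+|v_{j-1}|^{q-1}\big).\tag{5}$$

Let $H=\{a\cdot y=b\}$ with $|a|=1$ and $0\le b<R$, and put $R_H^2=R^2-b^2$. The segment crosses $H$ when $b/R<a\cdot\omega<b/\sqrt{R^2-\delta}$. The density of $a\cdot\omega$ is proportional to $(1-t^2)^{(m-3)/2}$, so the probability of crossing is at most

$$C\,\frac{\delta}{R^2}\Big(\frac{R_H}{R}\Big)^{m-3}.\tag{6}$$

The two one-sided traces of $F$ on $H$ satisfy the hypotheses in dimension $m-1$, with center $ba$, radius $R_H$, and the same $T$ and $\delta$. Given that the segment crosses $H$, the crossing point lies in the corresponding shell of $H$, and its direction from $ba$ is uniform. So (5), (6), and the induction hypothesis give

$$\mathbb EM^q\le C\sum_H|c_H|\frac{\delta}{R^2}\Big(\frac{R_H}{R}\Big)^{m-3}\Big(\frac{T\delta}{R_H^2}\Big)^{q-1}\le C\Big(\frac{T\delta}{R^2}\Big)^q,$$

because $m-3\ge2(q-1)$. ∎

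## 4. INTEGER COUNTS AND SPHERICAL WAVES

If $\Phi$ is a real quadratic polynomial on $\mathbb R^{p-1}$ with Hessian at least $2I$, Fourier inversion and the Fresnel integral give

$$\Big|\int g\,e^{i\lambda\Phi}\Big|\le C\lambda^{-(p-1)/2}\|\hat g\|_1\tag{7}$$

for Schwartz functions $g$. Apply this on parallel hyperplanes. For a fixed $\zeta\in C_c^\infty(\mathbb R^p)$, every bounded ridge function then satisfies

$$\Big|\int g(a\cdot w)\,\zeta(w)\,e^{i\lambda|w|^2}dw\Big|\le C\lambda^{-(p-1)/2}\|g\|_\infty .\tag{8}$$

For a count, (8) gives a bound proportional to the mass. The next lemma says that for an *integer* count, the mass can be replaced by the square of a local $\mathscr L_2$ norm. Call a cube $[-r,r]^{p-1}\times[t_0-r,t_0+r]$ *admissible* if $0<r\le\min(1/p,t_0/2)$.

**LEMMA 2.** *Let $p\ge2$, let $Q$ be admissible, let $\zeta\in C_c^\infty(\operatorname{int}Q)$, and let $S,\eta>0$. For all sufficiently large $\lambda$, every integer count $f$ on $\mathbb R^p$ with mass and supremum norm at most $\lambda^S$ satisfies*

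$$\Big|\int f\,\zeta\,e^{i\lambda|w|^2}dw\Big|\le\lambda^{\eta-(p-1)/2}\Big(1+\int_Qf^2\Big).\tag{9}$$

The proof is in Appendices A and B. With real coefficients (9) is false, since $f$ could be uniformly close to $\cos(\lambda|w|^2)$ on $Q$.

We now combine the two lemmas on a nearly cylindrical surface with one ripple.

**LEMMA 3.** *Let $q\ge2$ be an integer, $m=2q+1$, and $p\ge10$. Fix real numbers $s\ge p/2$ and $0<\gamma<\frac12(1-\frac1q)(p-9)$. Let $v\ge0$ be smooth on an open interval $I\subset(0,\infty)$, and put*

$$\varepsilon=\lambda^{-s},\qquad\kappa=\lambda^2\varepsilon,\qquad u(t)=\kappa v(t)+\varepsilon\cos\lambda t.$$

*Let $F=\sum_{i=1}^T1_{H_i}-k$ on $\mathbb R^m\times\mathbb R^p$, with $k$ an integer. Suppose that whenever $|w|^2\in I$,*

$$\begin{aligned}F(y,w)&\ge0&&\text{if }\ |y|^2+u(|w|^2)\le1-\varepsilon/100,\\ F(y,w)&\le-1&&\text{if }\ |y|^2+u(|w|^2)\ge1+\varepsilon/100.\end{aligned}\tag{10}$$

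*If $\lambda$ is sufficiently large, then $T>\lambda^{s+\gamma}$.*

*Proof.* Suppose $T\le\lambda^{s+\gamma}$. Since $\gamma<(p-9)/2$, we have

$$T\kappa^2=o(1),\qquad T\kappa\lambda^{-(p-1)/2}=o(1).\tag{11}$$

Fix an admissible cube $Q$ on which $|w|^2\in I$. We examine $F$ on the flats just outside the body, setting

$$f_\omega(w)=-F(\sqrt{1+\kappa}\,\omega,w),\qquad\bar f=\mathbb Ef_\omega .$$

Each $f_\omega$ is an integer count on $\mathbb R^p$ with mass and supremum norm at most $T$, and $f_\omega\ge1$ on $Q$. Lemma 1, with $R^2=1+2\kappa$ and $\delta=C\kappa$, gives

$$\mathbb Ef_\omega(w)^q\le C(\kappa T)^q,\qquad w\in Q.\tag{12}$$

We first show that $\bar f$ carries the ripple. Put $\bar F(\tau,w)=\mathbb EF(\sqrt\tau\,\omega,w)$. The $\tau$-derivative of $\Pr(\sqrt\tau\,\omega_1\ge b)$ is a constant times

$$b\,\tau^{-3/2}(1-b^2/\tau)_+^{(m-3)/2}.$$

Since $m\ge5$, this is bounded and Lipschitz in $\tau\in[1/2,2]$, uniformly in $b$. It follows that $G(w)=-\partial_\tau\bar F(1,w)$ is a sum of at most $T$ uniformly bounded ridge functions. By (11), it also follows that

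$$\bar F(\tau,w)-\bar F(\tau',w)=-G(w)(\tau-\tau')+o(1)\qquad\text{for }\tau,\tau'=1+O(\kappa).\tag{13}$$

Let $w\in Q$ and $\tau_\pm=1-u(|w|^2)\pm\varepsilon/100$. By (10) and (13), we have $\varepsilon G(w)\ge40$, and $\bar F(\cdot,w)$ has a zero in $[\tau_-,\tau_+]$. Apply (13) between that zero and $1+\kappa$. This yields

$$\bar f(w)=G(w)\Big[\kappa\big(1+v(|w|^2)\big)+\varepsilon\cos(\lambda|w|^2)+\varepsilon\rho(w)\Big],\qquad|\rho|\le\tfrac1{50}.\tag{14}$$

In particular, $20\lambda^2\le\bar f\le C\kappa G$ on $Q$.

Let $\zeta\ge0$ be a fixed nonzero smooth function supported in $Q$. Integrate (14) against $\zeta\cos(\lambda|w|^2)$, using $2\cos^2z=1+\cos2z$. The terms containing $\kappa G(1+v)\cos(\lambda|w|^2)$ and $\varepsilon G\cos(2\lambda|w|^2)$ are $o(1)$, by (8) and (11). Therefore

$$\int\bar f\,\zeta\cos(\lambda|w|^2)\ge\frac\varepsilon3\int G\zeta\ge c\lambda^{-2}\int\bar f\zeta .\tag{15}$$

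We now compare (15) with Lemma 2. Fix $\eta>0$, an integer $n>(s+\gamma)/\eta$, and strictly increasing concentric cubes $Q_0\subset\dots\subset Q_n=Q$. The numbers $a_l=\int_{Q_l}\bar f$ lie between $c\lambda^2$ and $T$, so $a_{l+1}\le\lambda^\eta a_l$ for some $l$. Write $a=a_{l+1}$. Take $\zeta$ equal to $1$ on $Q_l$ and supported in the interior of $Q_{l+1}$. Only $n$ fixed cutoffs are involved.

Averaging (9) over $\omega$ and using (15), we obtain

$$c\lambda^{(p-5)/2-2\eta}\,a\le\mathbb E\int_{Q_{l+1}}f_\omega^2\le Ca^{(q-2)/(q-1)}(\kappa T)^{q/(q-1)}.$$

The second inequality is Hölder's, combined with (12). Since $a\ge c\lambda^2$ and $\kappa=\lambda^{2-s}$, we conclude that

$$T\ge c\lambda^{\,s+\frac12(1-1/q)(p-9)-2\eta}.$$

For small $\eta$ this contradicts $T\le\lambda^{s+\gamma}$. ∎

## 5. BOUNDING THE SIZE OF A PLAIN VOTE FROM BELOW

**THEOREM 2.** *Let $d\ge15$.*

(a) *For each integer $s>d/2+1$, there is a convex body $D\subset\mathbb R^d$ with $C^s$ boundary such that*

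$$\limsup_{\varepsilon\to0}\frac{\log U(D,\varepsilon)}{\log(1/\varepsilon)}\ge1+\frac{\Gamma_d}{2s}.\tag{16}$$

(b) *For each function $\Psi\ge1$ with $\Psi(\varepsilon)=\varepsilon^{-o(1)}$, there is a convex body $D\subset\mathbb R^d$ with $C^\infty$ boundary such that*

$$\limsup_{\varepsilon\to0}\frac{\varepsilon\, U(D,\varepsilon)}{\Psi(\varepsilon)}=\infty .$$

*Proof.* Let $q$ attain the maximum in (2). Put $m=2q+1$ and $p=d-m\ge10$. Lemma 3 then applies to every $\gamma\in(0,\Gamma_d/2)$. Choose positive $\gamma_j$ increasing strictly to $\Gamma_d/2$. Set $s_j=s+1/j$ in case (a), and $s_j=d+j$ in case (b).

Take $1/2=t_0>t_1>\cdots$ decreasing to $1/4$. Let $u_0$ be smooth, convex, and unbounded on $[0,\infty)$, and zero on $[0,t_0]$. For $j\ge1$ choose smooth functions $\beta_j$ and $v_j$ as follows:

- $0\le\beta_j\le1$, $\beta_j$ has compact support in $(t_j,t_{j-1})$, and $\beta_j=1$ on an open interval $I_j$;
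- $v_j$ is convex, vanishes on $[0,t_j]$, and has $v_j''\ge2$ on the support of $\beta_j$.

With $\varepsilon_j=\lambda_j^{-s_j}$, put

$$u_j(t)=\lambda_j^2\varepsilon_jv_j(t)+\varepsilon_j\beta_j(t)\cos\lambda_jt .$$

Choose $\lambda_j\ge e^j$ successively, so large that:

1. $u_j$ is convex, and hence nonnegative and nondecreasing;
2. its derivatives of every order less than $s_j$ are bounded by $2^{-j}$ on $[0,j]$;
3. $u_j\le2^{-j}\varepsilon_i/200$ on $[0,1]$ for $1\le i<j$;
4. Lemma 3 holds for $s_j,\gamma_j,v_j,I_j$;
5. in case (b), $\lambda_j^{\gamma_j}\ge j^2\Psi(\varepsilon_j/j)$.

Let $u=\sum_{j\ge0}u_j$, and define $D$ by (3). The function $|y|^2+u(|w|^2)$ is convex, tends to infinity, and has minimum $0$. Its gradient therefore does not vanish on $\partial D$. By condition 2, $D$ is a convex body of the required smoothness.

On $I_j$ the terms with index below $j$ vanish, so $|u-u_j|\le\varepsilon_j/200$ there. For large $j$, any plain vote of accuracy $\varepsilon_j/j$ thus satisfies (10) with $u_j$ and $\varepsilon_j$. Lemma 3 gives

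$$U(D,\varepsilon_j/j)>\lambda_j^{\gamma_j}/\varepsilon_j=\varepsilon_j^{-1-\gamma_j/s_j}.$$

Both assertions follow. ∎

Part (b) is sharp, because Theorem 1(b) gives $U(D,\varepsilon)\le\varepsilon^{-1-o(1)}$ for every $C^\infty$ convex body.

The bodies just constructed have $W(D,\varepsilon)\ge c/\varepsilon$. Indeed, the section $w=0$ is a unit ball, every radial segment across its $C\varepsilon$-shell must meet a bounding hyperplane, and by (6) each hyperplane meets a fraction $O(\varepsilon)$ of these segments. This gives the following comparison.

**COROLLARY 1.** *Let $d\ge15$. Define the exponent of a method as the supremum, over convex bodies in $\mathbb R^d$ with $C^{d+2}$ boundary, of the corresponding upper limit in (16). Weighted votes have exponent $1$. Plain votes have an exponent $\alpha_d$ satisfying*

$$1<1+\frac{\Gamma_d}{2d+4}\le\alpha_d\le1+\frac d{2d+4}.$$

*In particular, $\alpha_d=3/2-O(d^{-1/2})$.*

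## 6. REMARKS

Take $s=\lfloor d/2\rfloor+2$. The defining function of a $C^s$ body then has finite variation with respect to half-spaces, so the sampling method of [5] gives $O(\varepsilon^{-2})$ half-spaces. Theorem 2 gives the lower exponent $2-O(d^{-1/2})$. Thus, for plain votes and for the convex bodies to which that method applies, no exponent below $2$ works in all dimensions.

By (4), the weighted count in Theorem 1(a) has mass $O(1)$. Its absolute value is at least $\varepsilon$ outside a $C\varepsilon$-neighborhood of $\partial D$. For $s\ge d+2$, the discriminator method of Hajnal et al. [9], which bounds the ratio of mass to margin, therefore cannot give more than order $1/\varepsilon$.

We have not closed the gap between $\Gamma_d$ and $d$. Our examples have points of zero curvature, and we claim no separation for positively curved bodies, for $d<15$, or for error measured only by volume or by Hausdorff distance.

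## APPENDIX A

We show that an integer count with small local $\mathscr L_2$ norm, once split according to direction, is nearly constant off a few thin slabs.

Fix the data of Lemma 2, with $\eta<1$, and put

$$K^2=1+\int_Qf^2,\qquad L=\lceil\lambda^{\eta/(5p)}\rceil .$$

A quantity is *negligible* if it is $O(\lambda^{-n})$ for every $n$. This property survives multiplication by powers of $\lambda$. All cubes in $w$-space below are concentric with $Q$ and independent of $\lambda$.

Write $w=(x,t)\in\mathbb R^{p-1}\times\mathbb R$. Almost everywhere, $f$ is a bounded function of $x$ plus $\sum n_i1_{\{t\ge a_i\cdot x+b_i\}}$, where the $n_i$ are integers and $\sum|n_i|\le\lambda^S$. For a function $\chi$ and a set $\theta$ in the space $\mathbb R^{p-1}$ of slopes, put

$$f[\chi]=\sum n_i\chi(a_i)1_{\{t\ge a_i\cdot x+b_i\}},\qquad f_\theta=f[1_\theta].$$

The function $f_\theta$ is integer-valued. For smooth $\chi$, the high frequencies of $f[\chi]$ can be recovered locally from $f$. The proof passes between these two kinds of cutoff.

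*Filters.* Fix real functions $\psi\in C_c^\infty(\mathbb R\setminus\{0\})$ and $\chi_0\in C_c^\infty((-1,1)^{p-1})$, with $\psi$ even. For bounded $a$ and $\delta\le1$, let $\chi=\chi_0((\cdot-a)/\delta)$. The *filter* with center $a$, aperture $\delta$, and frequency $\Lambda$ is the Fourier multiplier $A$ with symbol $\psi(\tau/\Lambda)\chi(-\xi/\tau)$. Evaluating the symbol at $\xi=-\tau a_i$ shows that

$$Af=\psi(D_t/\Lambda)f[\chi],\tag{17}$$

where $\psi(D_t/\Lambda)$ is the multiplier acting in $t$ alone. The kernel of $A$ is

$$\Lambda(\Lambda\delta)^{p-1}\,k\big(\Lambda\delta x,\ \Lambda(t-a\cdot x)\big),\tag{18}$$

with $k$ a fixed Schwartz function of integral zero. Filters are thus uniformly bounded on $\mathscr L_1$ and $\mathscr L_\infty$.

We always take $\Lambda\delta\ge L$. For each fixed $\rho>0$, the kernel then has negligible mass outside the box $|x|\le\rho$, $|t-a\cdot x|\le\rho\delta$. In particular, on any cube smaller than $Q$,

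$$Af=A(f1_Q)+\text{negligible}.\tag{19}$$

*Decompositions.* Consider a grid of half-open cubes $\theta$ in slope space, with side $\delta$ and centers $a_\theta$. An *$(X,Y)$-decomposition* of mesh $\delta$ on $(Q',R)$ assigns to each $\theta$ meeting $[-R,R]^{p-1}$ a finite set $B_\theta\subset\mathbb R$ and a function $h_\theta$ with $|h_\theta|\le C\lambda^S$, such that:

- $f_\theta-h_\theta$ is constant on each component of $\Omega_\theta=\{w\in Q':\mathrm{dist}(t-a_\theta\cdot x,B_\theta)>\delta\}$;
- $\delta\sum|B_\theta|\le X$ and $\sum\|h_\theta\|_1\le Y$.

Put $\Pi_\theta=\{w\in Q:\mathrm{dist}(t-a_\theta\cdot x,B_\theta)\le2\delta\}$. Let $Q''$ be smaller than $Q'$, and let $A$ have aperture $\delta$ and center within $C\delta$ of $a_\theta$. Then

$$Af_\theta=Ah_\theta+\text{negligible}\qquad\text{on }Q''\setminus\Pi_\theta .\tag{20}$$

Indeed, for small $\rho$ the box about such a point lies in one component of $\Omega_\theta$, and $A$ annihilates constants.

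We also need an elementary fact about polynomials.

**LEMMA 4.** *Let $P$ be a real polynomial of degree at most $n$ on a ball in $\mathbb R^p$. If $\mathrm{dist}(P,\mathbb Z)\ge1/5$ at the center, then $\mathrm{dist}(P,\mathbb Z)\ge1/8$ on a fraction at least $c(n,p)$ of the ball.*

*Proof.* Parametrize a radius by $[0,1]$, and let $M=\max|P'|$ on it. By Markov's inequality for polynomials, $M/2\le|P'|\le M$ on an interval of some length $c_n\le1$.

If $c_nM\ge4$, the image of this interval has length at least $c_nM/2\ge2$. At least half of the image is at distance $1/8$ or more from $\mathbb Z$, and the preimage of that part has measure at least $c_n/4$. If $c_nM<4$, the interval $[0,c_n/100]$ serves instead. Now integrate in polar coordinates. ∎

**LEMMA 5.** *Fix $R$ and a cube $Q'$ smaller than $Q$. For large $\lambda$ there is a decomposition of mesh $L/\lambda$ on $(Q',R)$ with $X,Y\le L^{3p+2}K^2$.*

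*Proof.* Fix an integer $J\ge1+5pS/\eta$, and start at mesh $L^{1-J}/\lambda\le\lambda^{-S}$. Take $B_\theta=\{b_i:a_i\in\theta\}$ and $h_\theta=0$. Since $Q$ is admissible, this is a $(1,0)$-decomposition on $(Q,R+4J)$.

We show that an $(X,Y)$-decomposition of mesh $\delta$ yields one of mesh $\Delta=L\delta\le1$, on any fixed smaller cube and with $R$ reduced by $4$, for which

$$Y'\le C(K^2+Y\log\lambda),\qquad X'\le CX+CL^{3p+1}(K^2+Y\log\lambda).\tag{21}$$

Since $Y'$ does not depend on $X$, the factor $L^{3p+1}$ does not compound. So $J$ applications of (21) prove the lemma.

Let $Q_1$ be the old cube and $Q_3$ the new one, and choose $Q_2$ strictly between them.

*Step 1: the coarse grid.* Group the fine cubes $\theta$ into a grid of cubes $\Theta$ of side $\Delta$. The two layers of fine cubes just outside $\Theta$ form its *border*. Choose the grouping uniformly among its $L^{p-1}$ translates. A given $\theta$ belongs to some border with probability $O(1/L)$, and it never belongs to more than $C$ borders. We may therefore fix a grouping with

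$$\Delta\sum_\Theta\ \sum_{\theta\in\mathrm{border}(\Theta)}|B_\theta|\le CX.\tag{22}$$

*Step 2: the high frequencies of $f_\Theta$.* Take a nonnegative partition of unity $\chi_\theta=\chi_0((\cdot-a_\theta)/\delta)$. Let $\chi_\Theta$ be the sum of the $\chi_\theta$ over fine cubes inside or touching $\Theta$. It equals $1$ on $\Theta$ and vanishes beyond the border. Hence

$$f_\Theta=f[\chi_\Theta]-\sum_{\theta\in\mathrm{border}(\Theta)}f_\theta[\chi_\Theta].\tag{23}$$

Let $\psi_0\in C_c^\infty(\mathbb R)$ be real, even, and equal to $1$ near $0$. Put $\psi(\tau)=\psi_0(\tau/2)-\psi_0(\tau)$ and

$$\Lambda_0=L/\delta,\qquad\tilde f_\Theta=\psi_0(D_t/\Lambda_0)f_\Theta .$$

Let $\Lambda_1$ be the first of $\Lambda_0,2\Lambda_0,4\Lambda_0,\dots$ that is at least $\lambda^S$. Then $f_\Theta-\tilde f_\Theta$ is a sum of $O(\log\lambda)$ terms $\psi(D_t/\Lambda)f_\Theta$ and the remainder $f_\Theta-\psi_0(D_t/\Lambda_1)f_\Theta$. The $\mathscr L_1(Q)$ norms of the remainders sum to at most $C\lambda^S/\Lambda_1\le C$.

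Insert (23) in the other terms and use (17). By (19), the first part of (23) contributes, up to a negligible error on $Q_2$, a multiplier applied to $f1_Q$. Its symbol is

$$\big(\psi_0(\tau/\Lambda_1)-\psi_0(\tau/\Lambda_0)\big)\chi_\Theta(-\xi/\tau).$$

These symbols are bounded and have bounded overlap as $\Theta$ varies, so Plancherel's theorem applies. Each border cube contributes $O(\log\lambda)$ filtered copies of $f_\theta$, to which (20) applies.

Let $\Pi^\Theta$ be the union of the $\Pi_\theta$ over the border of $\Theta$. We have shown that on $Q_2\setminus\Pi^\Theta$,

$$f_\Theta-\tilde f_\Theta=g_\Theta+g'_\Theta+\text{negligible},$$

where $\sum\|g_\Theta\|_2^2\le CK^2$ and $\sum\|g'_\Theta\|_1\le C(1+Y\log\lambda)$, with norms taken over $Q_2$. Put $\ell_\Theta=|g_\Theta|^2+|g'_\Theta|$. Then

$$\sum_\Theta\int_{Q_2}\ell_\Theta\le C(K^2+Y\log\lambda),\tag{24}$$

and on $Q_2\setminus\Pi^\Theta$,

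$$|f_\Theta-\tilde f_\Theta|\ge\tfrac1{10}\quad\Longrightarrow\quad|f_\Theta-\tilde f_\Theta|\le C\ell_\Theta .\tag{25}$$

*Step 3: the new slabs.* For $b\in\Delta\mathbb Z$, let $Z_b=\{w\in Q_2:|t-a_\Theta\cdot x-b|\le2\Delta\}$. Put $b$ in $B_\Theta$ if $Z_b$ meets $\Pi^\Theta$, or if

$$\int_{Z_b}\ell_\Theta\ge\Delta L^{-3p-1}.$$

Each of the slabs making up $\Pi^\Theta$ meets $O(1)$ sets $Z_b$, and the $Z_b$ have bounded overlap. Thus (22) and (24) give the bound on $X'$ in (21).

*Step 4: integrality.* Let $\Omega_\Theta=\{w\in Q_3:\mathrm{dist}(t-a_\Theta\cdot x,B_\Theta)>\Delta\}$. We claim that $\mathrm{dist}(\tilde f_\Theta,\mathbb Z)<1/4$ throughout $\Omega_\Theta$.

Use the coordinates $(x,(t-a_\Theta\cdot x)/\Delta)$. Since $\Lambda_0\Delta=L^2$, the derivatives of $\tilde f_\Theta$ of order $n$ in these coordinates are at most $C_n\lambda^SL^{2n}$. On a ball of radius $L^{-3}$, the function $\tilde f_\Theta$ is therefore within $1/100$ of a Taylor polynomial of fixed degree.

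Such a ball centered at a point of $\Omega_\Theta$ lies in some $Z_b$ with $b\notin B_\Theta$. If the claim failed at the center, Lemma 4 would give $\mathrm{dist}(\tilde f_\Theta,\mathbb Z)\ge1/10$ on a subset of $Z_b$ of $w$-measure at least $c\Delta L^{-3p}$. Since $f_\Theta$ is integer-valued, (25) would give $\ell_\Theta\ge c$ there. For large $\lambda$ this contradicts $b\notin B_\Theta$, and the claim follows.

By continuity, on each component of $\Omega_\Theta$ the function $\tilde f_\Theta$ stays within $1/4$ of a single integer $\nu$. Define $h_\Theta=f_\Theta-\nu$ on that component, and $h_\Theta=0$ off $\Omega_\Theta$. Then $|h_\Theta|\le C\lambda^S$. Where $h_\Theta\ne0$,

$$|f_\Theta-\tilde f_\Theta|\ge\tfrac34|h_\Theta|\ge\tfrac34,$$

so (25) gives $|h_\Theta|\le C\ell_\Theta$. Now (24) gives the bound on $Y'$ in (21). ∎

## APPENDIX B

We deduce Lemma 2. Put $\varphi=\zeta e^{i\lambda|w|^2}$. Choose strictly nested cubes $Q''\subset Q'\subset Q$ with $\operatorname{supp}\zeta\subset\operatorname{int}Q''$. Apply Lemma 5 on $(Q',5)$, obtaining a decomposition of mesh $\delta=L/\lambda$.

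For the cubes $\theta$ meeting $[-3,3]^{p-1}$, let $A_\theta$ be the filter with center $a_\theta$, aperture $\delta$, and frequency $\lambda$. This time choose $\chi_0$ so that the squares of its integer translates sum to $1$, and choose $\psi=1$ on $t_0/2\le|\tau|\le4t_0$.

First we bound the filtered pieces of $f$. By (17), $A_\theta f$ is the sum of $A_\theta f_{\theta'}$ over the cubes $\theta'$ equal or adjacent to $\theta$. Let $E_\theta$ be the union of the corresponding sets $\Pi_{\theta'}$. The measures of the $E_\theta$ sum to at most $CX$.

Off $E_\theta$ we use (20). On $E_\theta$ we use Cauchy–Schwarz, (19), and Plancherel's theorem. The result is

$$\sum_\theta\|A_\theta f\|_{\mathscr L_1(Q'')}\le C\big(1+Y+\sqrt X\,K\big)\le CL^{3p+2}K^2.\tag{26}$$

Next we bound the filtered pieces of $\varphi$. By (18),

$$A_\theta\varphi(w)=\lambda L^{p-1}\iint k(Lx,\lambda z)\,\varphi\big(w-(x,z+a_\theta\cdot x)\big)\,dx\,dz .$$

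For fixed $z$, the phase is $\lambda$ times a quadratic polynomial in $x$ with Hessian at least $2I$. The norm $\|\hat g\|_1$ is invariant under dilations and submultiplicative up to a constant, so the amplitude has such norm at most $C(1+\lambda|z|)^{-2}$. Thus (7) gives

$$\|A_\theta\varphi\|_\infty\le CL^{p-1}\lambda^{-(p-1)/2}.\tag{27}$$

Moreover, $A_\theta\varphi$ has negligible $\mathscr L_1$ norm outside $Q''$.

Finally, the symbol of $\sum A_\theta^2$ equals $1$ on a $c\lambda$-neighborhood of $2\lambda Q$, and its derivatives are bounded by powers of $\lambda$. Outside that neighborhood, the phase in the integral defining $\hat\varphi(\xi,\tau)$ has gradient of size at least $c(\lambda+|\xi|+|\tau|)$. Repeated integration by parts shows that $\hat\varphi$ and its derivatives decay there faster than every power of this quantity. Hence $\varphi-\sum A_\theta^2\varphi$ is negligible in $\mathscr L_1$.

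The kernels are even, so

$$\int f\varphi=\sum_\theta\int_{Q''}(A_\theta f)(A_\theta\varphi)+\text{negligible}.$$

By (26) and (27), the modulus of this is at most $CL^{4p+1}\lambda^{-(p-1)/2}K^2$. Since $4p+1<5p$, we obtain (9) for large $\lambda$. ∎
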